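# A second-moment proof of asymptotic normality for AR estimators based on smooth backfitting residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central theorem of Vogt and Walsh (2019). The theorem concerns an additive regression model with a periodic component, a time trend and AR($p$) errors. It states that the AR parameter estimators computed from smooth backfitting residuals are asymptotically normal. As in the original, the data are geometrically mixing, the covariates have a smooth positive density on a cube, the errors satisfy moment conditions, the boundary kernel is nondegenerate, and the bandwidth is of order $T^{-\lambda}$ with $1/4<\lambda<1/3$. Covariates and errors may be dependent. Instead of expanding the backfitting estimator, we test its defining equations against one deterministic function and bound the remainders in mean square. The only results on dependent data that we use are Davydov's covariance inequality and Ibragimov's central limit theorem. The argument also expresses the asymptotic variance through additive projections of the errors.

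**KEYWORDS**

additive projection, autoregressive errors, smooth backfitting, strong mixing

## 1 | INTRODUCTION

When the errors of a nonparametric regression are autoregressive, their parameters have to be estimated from residuals. One then needs to know how the regression fit affects the limit distribution. Vogt and Walsh (2019), henceforth VW, answered this question for the model

$$
Y_{t,T}=m_\theta(t)+m_0\Big(\frac tT\Big)+\sum_{j=1}^d m_j(X_t^j)+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}
$$

fitted by the smooth backfitting method of Mammen, Linton, and Nielsen (1999). Their Theorem 4 shows that, with an undersmoothing bandwidth, the AR parameter estimators are asymptotically normal and that the fit in general changes the variance.

Two special cases had been treated before. Truong (1991) and Shao and Yang (2011), among others, considered a pure trend. Schick (1994) and Truong and Stone (1994) considered covariates that are independent of the errors. In both cases the fit has no first-order effect.

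For the general model, the only proof we know is that of VW. It starts from uniform convergence rates for kernel smoothers and from the bias theory of Mammen et al. (1999). It then extends a higher-order Neumann series expansion of Mammen and Park (2005) to mixing data. Inserting this expansion into the score produces double sums, which are handled by a covering argument and a case analysis of fourth moments.

The proof in this paper needs none of these steps. The error $\Delta$ of the backfitting estimator solves a symmetric linear system $\hat A\Delta=b$, where $b$ is a sample average. To first order, the score depends on $\Delta$ only through linear functionals $\langle\mu,\Delta\rangle$. Let $\bar g$ be the deterministic solution of $(\mathbb E\hat A)\bar g=\mu$. By symmetry,

$$
\langle\mu,\Delta\rangle=\langle\bar g,b\rangle-\big\langle(\hat A-\mathbb E\hat A)\bar g,\Delta\big\rangle. \tag{2}
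$$

The first term on the right is an ordinary sample average. In the second, variance bounds show that both factors are $o_p(h)$ in $L^2$, where $h$ is the bandwidth. This term is therefore $o_p(T^{-1/2})$. A cosine expansion and the Cauchy–Schwarz inequality then allow us to pass from integrals of $\Delta$ to sums over the sample.

Several ingredients come from earlier work.

- The projection form of the variance correction is the one given by the general formula of Newey (1994). Testing first-order conditions against a Riesz representer is standard for sieve estimators (Chen & Shen, 1998).
- The view of smooth backfitting as a projection is due to Mammen et al. (1999). Hiabu, Mammen, and Meyer (2022) used it to simplify the local linear theory. Bounding the components of an additive function by their sum goes back to Stone (1985).
- Yu, Mammen, and Park (2011) is closest to our treatment of the sums over the sample. For i.i.d. data, they bound the derivative of the backfitting error by means of a uniform expansion and then apply an entropy bound. We replace the entropy bound by a series argument of the kind used by Andrews (1991).

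What we add is the use of (2) for smooth backfitting, together with the observation that crude second-moment bounds suffice over the whole bandwidth range of VW.

Sections 2 and 3 recall the model and the estimators. Section 4 lists the assumptions and states the results, and Section 5 notes an extension. The appendices contain the proofs, which use no result of VW or of the backfitting literature.

## 2 | MODEL

In model (1), the function $m_\theta$ has a known, fixed integer period $\theta$. The covariates $X_t=(X_t^1,\dots,X_t^d)$ take values in $[0,1]^d$, and $\mathbb E[\varepsilon_t\mid X_t]=0$. The components are normalized by $\int_0^1m_0=0$ and $\mathbb E\,m_j(X_t^j)=0$ for $j\ge1$. The errors satisfy

$$
\varepsilon_t=\sum_{i=1}^p\phi_i^*\varepsilon_{t-i}+\eta_t,\qquad \mathbb E[\eta_t\mid X_t,X_{t-1},\dots,\varepsilon_{t-1},\varepsilon_{t-2},\dots]=0.
$$

We put $\phi_0^*=-1$ and treat rescaled time as a further covariate, $X_t^0=t/T$. With $p_X$ the density of $X_t$, let $q(x_0,\dots,x_d)=p_X(x_1,\dots,x_d)$ on $[0,1]^{d+1}$. The one- and two-dimensional marginals of $q$ are denoted by $p_j$ and $p_{jk}$. We abbreviate $T^{-1}\sum_{t=1}^T$ to $\operatorname{av}$. Unless stated otherwise, the indices $j,k$ of components run over $0,\dots,d$, and integrals are taken over the unit interval or cube.

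## 3 | ESTIMATION PROCEDURE

We use the three-step estimator of VW without modification.

### 3.1 | Estimation of $m_\theta$

The estimator $\tilde m_\theta(t)$ is the mean of those $Y_{s,T}$ with $s\equiv t\pmod\theta$. The variables $\tilde Z_t=Y_{t,T}-\tilde m_\theta(t)$ sum to zero over each residue class, so $\operatorname{av}\tilde Z_t=0$.

### 3.2 | Estimation of $m_0,\dots,m_d$

For a kernel $K$ and $x,w\in[0,1]$, let

$$
K_h(x,w)=\frac{1}{h\,n(w)}K\Big(\frac{x-w}h\Big),\qquad n(w)=\frac1h\int_0^1K\Big(\frac{s-w}h\Big)ds,
$$

so that $\int K_h(x,w)\,dx=1$. Let $\hat q(x)=\operatorname{av}\prod_{j}K_h(x_j,X_t^j)$. Its marginals are

$$
\hat p_j(x)=\operatorname{av}K_h(x,X_t^j),\qquad \hat p_{jk}(x,y)=\operatorname{av}K_h(x,X_t^j)K_h(y,X_t^k).
$$

The smooth backfitting estimators are the solution of

$$
\hat p_j(x)\tilde m_j(x)+\sum_{k\ne j}\int\hat p_{jk}(x,y)\tilde m_k(y)\,dy=\operatorname{av}K_h(x,X_t^j)\tilde Z_t \tag{3}
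$$

for all $x\in[0,1]$ and all $j$, subject to $\int\tilde m_j\hat p_j=0$. This is Equation (8) of VW multiplied by $\hat p_j$. The constant $\tilde m_c=\operatorname{av}\tilde Z_t$ in that equation is zero.

### 3.3 | Estimation of the AR parameters

With the residuals $\tilde\varepsilon_t=\tilde Z_t-\sum_j\tilde m_j(X_t^j)$, the quasi-likelihood estimator is

$$
\tilde\phi=\arg\min_{\phi\in\Phi}\sum_{t=p+1}^T\Big(\tilde\varepsilon_t-\sum_{i=1}^p\phi_i\tilde\varepsilon_{t-i}\Big)^2. \tag{4}
$$

## 4 | ASYMPTOTICS

### 4.1 | Assumptions

- **(R1)** The process $\{(X_t,\varepsilon_t)\}$ is strictly stationary and strongly mixing, with $\alpha(k)\le a^k$ for some $a\in(0,1)$.
- **(R2)** On $[0,1]^d$, the density $p_X$ is continuously differentiable and bounded away from zero.
- **(R3)** The functions $m_0,\dots,m_d$ are twice continuously differentiable on $[0,1]$.
- **(R4)** The kernel $K$ is symmetric and Lipschitz, integrates to one, and vanishes outside $[-C_1,C_1]$. The functions $n(w)$ and $\kappa(x)=\int K_h(x,w)\,dw$ are bounded below by a positive constant for all small $h$.
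- **(R5)** For some $\delta>0$, $\rho>2$ and $C<\infty$, we have $\mathbb E|\varepsilon_t|^{4+\delta}<\infty$, $\mathbb E[|\varepsilon_t|^\rho\mid X_t]\le C$, and $\mathbb E[|\varepsilon_{t+l}|\mid X_t]\le C$ for $|l|\le p$.
- **(R6)** $T^\lambda h\to c_b\in(0,\infty)$ for some $\lambda\in(\frac14,\frac13)$.
- **(R7)** The set $\Phi$ is compact and has $\phi^*$ in its interior. The matrix $\Gamma_p=(\mathbb E[\varepsilon_0\varepsilon_{i-j}])_{i,j=1}^p$ is invertible.

These conditions are contained in the hypotheses (H1)–(H5), (H6b) and (H7)–(H9) of Theorem 4 in VW, except that we spell out two requirements which are tacit there. One is the invertibility of $\Gamma_p$, whose inverse appears in the statement of that theorem.

The other is the lower bound in (R4). It holds with constant $1/2$ for every nonnegative kernel. For a signed kernel, $n$ and $\kappa$ are fixed continuous functions of the distance to the boundary divided by $h$, and they equal one in the interior. The bound can therefore fail only if one of them has a zero. In that case a denominator in the definition of the estimator degenerates: either $n$ itself, or the leading term $\kappa p_j$ of $\hat p_j$. Bai, Zimmermann, Arsova, Dette, and Ziel (2026) impose the same bound explicitly.

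We do not need the conditions of VW on the joint densities of $(X_t,X_{t+l})$, on conditional moments of $\varepsilon_t\varepsilon_{t+l}$, or on the Lipschitz continuity of $m_j''$.

### 4.2 | Asymptotics for the residuals

For $|l|\le p$, let $\chi_l(X_0)$ be the $L^2$-projection of $\varepsilon_l$ onto the additive functions $f_1(X_0^1)+\dots+f_d(X_0^d)$. Appendix B shows that $\chi_l$ exists and is bounded. Write $D_t=\varepsilon_t-\tilde\varepsilon_t$.

**Theorem 1.** *Let (R1)–(R6) hold. With probability tending to one, the system (3) with its side conditions has a unique solution. Moreover,*

$$
\max_{t\le T}|D_t|=o_p(1),\qquad \operatorname{av}D_t^2=o_p(T^{-1/2}), \tag{5}
$$

*and for $|l|\le p$,*

$$
\operatorname{av}\varepsilon_{t+l}D_t=\operatorname{av}\chi_l(X_t)\varepsilon_t+o_p(T^{-1/2}). \tag{6}
$$

### 4.3 | Asymptotics for the AR parameter estimators

Define $U_t=(U_{t,1},\dots,U_{t,p})^\top$ by

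$$
U_{t,i}=\eta_t\varepsilon_{t-i}+\psi_i(X_t)\varepsilon_t,\qquad \psi_i=\sum_{k=0}^p\phi_k^*(\chi_{k-i}+\chi_{i-k}).
$$

The next result is Theorem 4 of VW, supplemented by a linear representation.

**Theorem 2.** *Let (R1)–(R7) hold. Then*

$$
\sqrt T(\tilde\phi-\phi^*)=\Gamma_p^{-1}\frac1{\sqrt T}\sum_{t=1}^TU_t+o_p(1)\ \xrightarrow{d}\ N\big(0,\Gamma_p^{-1}(W+\Omega)\Gamma_p^{-1}\big),
$$

*where $W=(\mathbb E[\eta_0^2\varepsilon_{-i}\varepsilon_{-j}])_{i,j=1}^p$ and $\Omega=(\omega_{ij})_{i,j=1}^p$ with*

$$
\omega_{ij}=\sum_{l=-\infty}^\infty\mathbb E\Big[\eta_0\varepsilon_{-i}\varepsilon_l\psi_j(X_l)+\eta_0\varepsilon_{-j}\varepsilon_l\psi_i(X_l)+\varepsilon_0\varepsilon_l\psi_i(X_0)\psi_j(X_l)\Big]. \tag{7}
$$

This $\Omega$ is the matrix in Equation (C15) of VW, as explained at the end of Appendix C. Their oracle result follows at once.

**Corollary 1.** *Let (R1)–(R7) hold, and suppose that $\mathbb E[\varepsilon_{t+l}\mid X_t^j]=0$ for $|l|\le p$ and $j=1,\dots,d$. Then $\sqrt T(\tilde\phi-\phi^*)\xrightarrow{d}N(0,\Gamma_p^{-1}W\Gamma_p^{-1})$.*

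Indeed, each $\varepsilon_l$ is then orthogonal to all additive functions of $X_0$, so every $\chi_l$ vanishes.

## 5 | EXTENSIONS

Because $\lambda<1/3$, there is a number $r$ with

$$
2<r\le\min\{\rho,\,2+\delta/2\},\qquad \lambda(4-2/r)<1. \tag{8}
$$

The proofs use the mixing rate only through $\sum_k\alpha(k)^{1-2/r}<\infty$. Both theorems therefore remain true when geometric decay in (R1) is replaced by this summability condition for one such $r$.

## APPENDIX A

## AUXILIARY RESULTS

Throughout, $c$ and $C$ are generic positive constants, $T$ is large, and $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure. Fix $r$ as in (8). The bandwidth condition gives

$$
h^2=o(T^{-1/2}),\qquad \tau:=T^{-1}h^{-4+2/r}\to0,\qquad\text{and hence}\quad Th^3\to\infty.
$$

We use two classical results.

*Davydov (1968).* If $V$ and $V'$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(V,V')|\le C\alpha^{1-2/r}(\mathbb E|V|^r\,\mathbb E|V'|^r)^{1/r}$.

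*Ibragimov (1962).* Let $\{V_t\}$ be centered and strictly stationary, with $\mathbb E|V_0|^r<\infty$ and $\sum_k\alpha(k)^{1-2/r}<\infty$. Then $\sigma^2=\sum_{l\in\mathbb Z}\mathbb E[V_0V_l]$ converges absolutely, and $\sqrt T\operatorname{av}V_t\xrightarrow{d}N(0,\sigma^2)$. The limit is degenerate if $\sigma^2=0$.

Let $L(x,w)=h^{-1}I(|x-w|\le C_1h)$. By (R4), for suitable versions of the derivatives,

$$
|K_h|+h|\partial_xK_h|+h|\partial_wK_h|\le CL,\qquad \|L(\cdot,w)\|\le Ch^{-1/2}. \tag{A1}
$$

The density $p_X$ is bounded, and an interval of length $2C_1h$ contains at most $CTh$ points $t/T$. Hence, uniformly in $x,y$ and for $j\ne k$,

$$
\operatorname{av}\mathbb E\,L(x,X_t^j)\le C,\qquad \operatorname{av}\mathbb E\,L(x,X_t^j)L(y,X_t^k)\le C. \tag{A2}
$$

In the time direction we also use the Riemann sum bound for Lipschitz $f$,

$$
\Big|\operatorname{av}f(t/T)-\int f\Big|\le T^{-1}\int|f'|. \tag{A3}
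$$

In the next two lemmas, $V_t$ is a nonrandom function of $(X_t,\varepsilon_{t-p},\dots,\varepsilon_{t+p})$. The function may depend on $t$ and $T$.

**Lemma 1.**

*(a) $\operatorname{Var}(\operatorname{av}V_t)\le CT^{-1}(\operatorname{av}\mathbb E|V_t|^r)^{2/r}$.*

*(b) If $V_t=V_t(x)$ satisfies $|V_t(x)|\le CL(x,X_t^j)(1+|\varepsilon_t|)$ for $x\in[0,1]$, then $\|\operatorname{av}(V_t-\mathbb EV_t)\|=o_p(h)$.*

*(c) $\|\hat p_j-\mathbb E\hat p_j\|_\infty=o_p(1)$ and $\|\hat p_{jk}-\mathbb E\hat p_{jk}\|=o_p(1)$.*

*Proof.* Put $v_t=(\mathbb E|V_t|^r)^{1/r}$. Davydov's inequality bounds $|\operatorname{Cov}(V_s,V_t)|$ by $a_{|s-t|}(v_s^2+v_t^2)$ for a summable sequence $a_k$. Summing over $s,t$ and applying Jensen's inequality gives (a).

For (b), note that $L^r=h^{1-r}L$. By (R5) and (A2), $\operatorname{av}\mathbb E|V_t(x)|^r\le Ch^{1-r}$. Thus (a) gives $\operatorname{Var}(\operatorname{av}V_t(x))\le C\tau h^2$ for every $x$. Now integrate over $x$.

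For (c), apply (b) to $K_h$ and to $h\,\partial_xK_h$, and use $\|f\|_\infty\le\|f\|+\|f'\|$. Finally, (a) and (A2) give $\operatorname{Var}\hat p_{jk}(x,y)\le CT^{-1}h^{-4+4/r}\le C\tau$. ∎

The second lemma disposes of the seasonal error $s_t=\tilde m_\theta(t)-m_\theta(t)$.

**Lemma 2.** *We have $\max_t|s_t|=O_p(T^{-1/2})$. If $\operatorname{av}\mathbb E|V_t|^r\le C$ and $\operatorname{av}|\mathbb EV_t|\to0$, then $\operatorname{av}s_tV_t=o_p(T^{-1/2})$.*

*Proof.* The sequence $s_t$ is periodic. Each of its $\theta$ values is the mean of $\sum_jm_j(X_t^j)+\varepsilon_t$ over one residue class. This mean has expectation $\int m_0+O(T^{-1})=O(T^{-1})$, and by Lemma 1(a) its variance is $O(T^{-1})$. This proves the first claim. For the second, write

$$
\operatorname{av}s_tV_t=\sum_{u=1}^\theta s_u\operatorname{av}\{I(t\equiv u\bmod\theta)V_t\}.
$$

Each average on the right is $o_p(1)$ by Lemma 1(a). ∎

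The third lemma allows us to insert a data-dependent function into a centered sum. For a Lipschitz function $f$ on $[0,1]$, put

$$
N(f)^2=h^{-2}\|f\|^2+h^2\|f'\|^2.
$$

**Lemma 3.** *Fix $j$, and let either $\zeta_t=1$ or $\zeta_t=\varepsilon_{t+l}$ with $|l|\le p$. Define the linear functional*

$$
\nu_\zeta(f)=\sqrt T\operatorname{av}\big\{\zeta_tf(X_t^j)-\mathbb E[\zeta_tf(X_t^j)]\big\}.
$$

*There is a random variable $M_T=O_p(1)$ such that, simultaneously for all Lipschitz $f$,*

$$
\|f\|_\infty\le CN(f),\qquad |\nu_\zeta(f)|\le M_TN(f).
$$

*Proof.* Let $e_0=1$ and $e_n(x)=\sqrt2\cos(\pi nx)$, and put $f_n=\int fe_n$. Integration by parts gives $\pi nf_n=-\int f'(x)\sqrt2\sin(\pi nx)\,dx$. With $w_n=h^{-2}+h^2n^2$, Bessel's inequality therefore yields $\sum_nw_nf_n^2\le N(f)^2$. Also,

$$
\sum_{n\ge0}\frac1{w_n}\le h^2+\int_0^\infty\frac{h^2\,du}{1+h^4u^2}=h^2+\frac\pi2.
$$

By the Cauchy–Schwarz inequality, $\sum_n|f_n|\le CN(f)$. So the cosine series converges uniformly to $f$, and the first bound holds. In the same way,

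$$
|\nu_\zeta(f)|=\Big|\sum_nf_n\nu_\zeta(e_n)\Big|\le M_TN(f),\qquad M_T^2=\sum_n\frac{\nu_\zeta(e_n)^2}{w_n}.
$$

Lemma 1(a) gives $\mathbb E\,\nu_\zeta(e_n)^2\le C$ uniformly in $n$. Hence $\mathbb EM_T^2\le C$. ∎

## APPENDIX B

## PROOF OF THEOREM 1

We write (3) as a linear system and derive a rough bound for its error. We then evaluate the required linear functionals by means of (2). Let $I_h=[2C_1h,1-2C_1h]$ and $\mathcal Kf(w)=\int f(x)K_h(x,w)\,dx$.

### The linear system

Let $\mathcal H$ be the space of tuples $f=(f_0,\dots,f_d)$ of functions in $L^2[0,1]$, with inner product $\langle f,u\rangle=\sum_j\int f_ju_j$. Write $f^+(x)=\sum_jf_j(x_j)$. A bounded function $v$ on $[0,1]^{d+1}$ defines a symmetric operator on $\mathcal H$ by

$$
(A_vf)_j(x_j)=\int f^+(x)v(x)\,dx_{-j},\qquad\text{so that}\quad\langle A_vf,u\rangle=\int f^+u^+v.
$$

Let $\mathcal N$ consist of the constant tuples with sum zero, and let $\mathcal H_0=\{f:\int f_j=0\text{ for }j\ge1\}$. Then $\mathcal H$ is the direct sum of $\mathcal H_0$ and $\mathcal N$, and $A_v$ vanishes on $\mathcal N$.

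Call $A_v$ *coercive* if $\langle A_vf,f\rangle\ge c\|f\|^2$ on $\mathcal H_0$. Since $\|f^+\|=\|f\|$ on $\mathcal H_0$, this holds whenever $v\ge c$. If $A_v$ is coercive and $z\perp\mathcal N$, then

$$
A_vf=z\ \text{ has a unique solution }f\in\mathcal H_0,\quad\text{and}\quad\|f\|\le\|z\|/c. \tag{B1}
$$

Indeed, the Riesz representation theorem gives a unique $f\in\mathcal H_0$ with $\langle A_vf,u\rangle=\langle z,u\rangle$ for all $u\in\mathcal H_0$, and both sides vanish for $u\in\mathcal N$. Taking $u=f$ gives the bound. The condition $z\perp\mathcal N$ says that all components of $z$ have the same integral.

Put $\bar q=\mathbb E\hat q$, and let $A$, $\bar A$ and $\hat A$ be the operators belonging to $q$, $\bar q$ and $\hat q$. Explicitly,

$$
(\hat Af)_j(x)=\operatorname{av}K_h(x,X_t^j)\Big\{f_j(x)+\sum_{k\ne j}\mathcal Kf_k(X_t^k)\Big\}. \tag{B2}
$$

The left-hand side of (3) is $(\hat A\tilde m)_j(x)$.

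By (A1) and (A3), $\hat p_0=\kappa+O((Th)^{-1})$. Since $p_X$ is Lipschitz, it follows that $\bar q(x)=q(x)\prod_j\kappa(x_j)+O(h)$ uniformly in $x$. As $c\le\kappa\le C$ and $\kappa=1$ on $I_h$, we obtain

$$
c\le\bar q\le C,\qquad\|\bar q-q\|\to0. \tag{B3}
$$

Thus $A$ and $\bar A$ are coercive. By Lemma 1(c),

$$
\|\hat A-\bar A\|_{\mathrm{op}}\le\max_j\|\hat p_j-\mathbb E\hat p_j\|_\infty+\sum_{j\ne k}\|\hat p_{jk}-\mathbb E\hat p_{jk}\|=o_p(1).
$$

Hence, with probability tending to one, $\hat A$ is coercive and all $\hat p_j\ge c$. We work on this event from now on.

The right-hand sides of (3) all have integral $\operatorname{av}\tilde Z_t=0$. By (B1), the solutions of (3) form a coset of $\mathcal N$. Integrating (3) shows that each of them satisfies $\sum_j\int\tilde m_j\hat p_j=0$. Since $\int\hat p_j=1$, exactly one of them meets all the side conditions. Dividing (3) by $\hat p_j$ determines $\tilde m_j$ at every point and shows that it is Lipschitz.

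### A rough error bound

Let $\Delta$ be the element of $\mathcal H_0$ that differs from $(\tilde m_j-m_j)_j$ by an element of $\mathcal N$. Since $\tilde Z_t=\sum_jm_j(X_t^j)+\varepsilon_t-s_t$, we have

$$
D_t=s_t+\sum_j\Delta_j(X_t^j). \tag{B4}
$$

Subtracting $\hat Am$ from both sides of (3) and using (B2) gives $\hat A\Delta=b$, where

$$
b_j(x)=\operatorname{av}K_h(x,X_t^j)\{\varepsilon_t-s_t+R_{tj}(x)\}=:b_j^\varepsilon(x)-b_j^s(x)+b_j^m(x)
$$

and

$$
R_{tj}(x)=m_j(X_t^j)-m_j(x)+\sum_{k\ne j}(m_k-\mathcal Km_k)(X_t^k).
$$

**Lemma 4.** *We have $|R_{tj}(x)|\le Ch$ whenever $L(x,X_t^j)\ne0$. Moreover, $|\mathbb Eb_j^m|\le Ch$ on $[0,1]$ and $|\mathbb Eb_j^m|\le Ch^2$ on $I_h$.*

*Proof.* The difference $(m_k-\mathcal Km_k)(w)$ is $O(h)$ for all $w$. For $w\in[C_1h,1-C_1h]$ it is $O(h^2)$, by Taylor's formula and the symmetry of $K$. Hence

$$
|(m_k-\mathcal Km_k)(w)|\le Ch^2\{1+L(0,w)+L(1,w)\}.
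$$

This gives the first claim, and (A2) then gives the second. By (A2) again, the terms with $k\ne j$ contribute $O(h^2)$ to $\mathbb Eb_j^m(x)$ for every $x$. For $x\in I_h$, the remaining term contributes

$$
\int_{-C_1}^{C_1}K(u)\{m_j(x+hu)-m_j(x)\}p_j(x+hu)\,du=O(h^2),
$$

because $\int uK(u)\,du=0$ and $p_j$ is Lipschitz. If $j=0$, there is an additional Riemann sum error, which is $O(T^{-1})$ by (A3). ∎

**Lemma 5.** *We have $\|\Delta\|=o_p(h)$ and $N(\Delta_j)=o_p(1)$ for all $j$.*

*Proof.* We bound the three parts of $b_j$ and their derivatives.

- Since $\mathbb E[\varepsilon_t\mid X_t]=0$, Lemma 1(b) gives $\|b_j^\varepsilon\|+h\|(b_j^\varepsilon)'\|=o_p(h)$.
- By (A1) and Lemma 2, $\|b_j^s\|+h\|(b_j^s)'\|\le Ch^{-1/2}\max_t|s_t|=o_p(h)$.
- Lemma 4 gives $\|\mathbb Eb_j^m\|=O(h^{3/2})$, so $\|b_j^m\|=o_p(h)$ by Lemma 1(b). The derivative of $K_h(x,X_t^j)R_{tj}(x)$ is bounded by $CL(x,X_t^j)$, so $\|(b_j^m)'\|\le Ch^{-1/2}$.

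Thus $\|b\|=o_p(h)$ and $\|b_j'\|=O_p(h^{-1/2})$. The first claim now follows from (B1). Differentiating the $j$th component of $\hat A\Delta=b$ gives, almost everywhere,

$$
\hat p_j\Delta_j'=b_j'-\hat p_j'\Delta_j-\sum_{k\ne j}\int\partial_x\hat p_{jk}(\cdot,y)\Delta_k(y)\,dy.
$$

By (A1), the deterministic bounds $\|\hat p_j'\|_\infty\le Ch^{-2}$ and $\|\partial_x\hat p_{jk}\|\le Ch^{-2}$ hold. Since $\hat p_j\ge c$, we conclude that

$$
\|\Delta_j'\|\le C\|b_j'\|+Ch^{-2}\|\Delta\|=o_p(h^{-1}).
$$

Together with the first claim, this proves the second. ∎

### Linear functionals of the error

Fix $l$ with $|l|\le p$. Put $\mu_0=0$ and $\mu_j(x)=p_j(x)\mathbb E[\varepsilon_l\mid X_0^j=x]$ for $j\ge1$. These functions have integral zero, and they are bounded by (R5). By (B1), there are deterministic $g,\bar g\in\mathcal H_0$ with

$$
Ag=\mu,\qquad\bar A\bar g=\mu,
$$

and their norms are bounded uniformly in $T$. Their components are also uniformly bounded. For $\bar g$, this follows from (B3) and

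$$
(\mathbb E\hat p_j)\,\bar g_j=\mu_j-\sum_{k\ne j}\int\mathbb E\hat p_{jk}(\cdot,y)\bar g_k(y)\,dy,
$$

and the argument for $g$ is the same. Since $\bar A(\bar g-g)=A_{q-\bar q}\,g$, (B1) and (B3) yield

$$
\|\bar g-g\|\le C\|q-\bar q\|\to0. \tag{B5}
$$

The zeroth equation of $Ag=\mu$ reads $g_0+\sum_{k\ge1}\int g_kp_k=0$. So $g_0$ is constant, $g^+$ does not depend on time, and $\mathbb Eg^+(X_0)=0$. The other equations say that $\varepsilon_l-g^+(X_0)$ is orthogonal to every square integrable function of a single $X_0^j$. Therefore $g^+=\chi_l$.

**Lemma 6.** *We have $\langle\mu,\Delta\rangle=\operatorname{av}\chi_l(X_t)\varepsilon_t+o_p(T^{-1/2})$.*

*Proof.* By (B2), the components of $\hat A\bar g$ are averages of the kind treated in Lemma 1(b), and $\mathbb E\hat A\bar g=\mu$ exactly. Hence $\|\hat A\bar g-\mu\|=o_p(h)$. The symmetry of $\hat A$ and Lemma 5 now give

$$
\langle\mu,\Delta\rangle=\langle\bar g,\hat A\Delta\rangle-\langle\hat A\bar g-\mu,\Delta\rangle=\langle\bar g,b\rangle+o_p(h^2).
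$$

With $G_t=\sum_j\mathcal K\bar g_j(X_t^j)$, we have

$$
\langle\bar g,b\rangle=\operatorname{av}G_t\varepsilon_t-\operatorname{av}G_ts_t+\langle\bar g,b^m\rangle.
$$

By Lemma 4, the last term is an average of functions of $X_t$ bounded by $Ch$, and its mean is $O(h^2)$ because $I_h^c$ has length $O(h)$. By Lemma 1(a), this term is $O(h^2)+O_p(hT^{-1/2})=o_p(T^{-1/2})$.

The $G_t$ are uniformly bounded. By (A1), (A2) and $\mathcal Kg_0=g_0$,

$$
\operatorname{av}\mathbb E|G_t-\chi_l(X_t)|\le C\|\bar g-g\|+C\sum_{j\ge1}\int|\mathcal Kg_j-g_j|\to0. \tag{B6}
$$

Here we used (B5) and the fact that $\mathcal Kg_j$ is uniformly bounded and converges to $g_j$ at every Lebesgue point in $(0,1)$.

Since $\mathbb E\chi_l(X_t)=0$, (B6) and Lemma 2 give $\operatorname{av}G_ts_t=o_p(T^{-1/2})$. Finally, the variables $V_t=\{G_t-\chi_l(X_t)\}\varepsilon_t$ are centered. By (R5), boundedness and (B6), $\operatorname{av}\mathbb E|V_t|^r\to0$. Lemma 1(a) gives $\operatorname{av}V_t=o_p(T^{-1/2})$, which completes the proof. ∎

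The use of $\bar g$ in place of $g$ matters here. Near the boundary, $\bar q-q$ is of order one, so $\|\hat Ag-\mu\|$ need not be $O_p(h)$. Solving the smoothed equation removes this bias exactly, and it requires no smoothness of $\mu$.

### Completion of the proof

For every $j$, including $j=0$, and every bounded nonrandom $f$, we have $\mathbb E[\varepsilon_{t+l}f(X_t^j)]=\int\mu_jf$. Lemmas 3 and 5 therefore give

$$
\operatorname{av}\varepsilon_{t+l}\Delta_j(X_t^j)=\int\mu_j\Delta_j+o_p(T^{-1/2}).
$$

By Lemma 2, $\operatorname{av}\varepsilon_{t+l}s_t=o_p(T^{-1/2})$. Summing over $j$ and using (B4) and Lemma 6 proves (6).

Lemmas 3 and 5 also give $\|\Delta_j\|_\infty=o_p(1)$. With (B4) and Lemma 2, this is the first part of (5). Furthermore, $N(\Delta_j^2)\le2\|\Delta_j\|_\infty N(\Delta_j)=o_p(1)$. For $j\ge1$, Lemma 3 with $\zeta_t=1$ thus yields

$$
\operatorname{av}\Delta_j(X_t^j)^2=\int\Delta_j^2p_j+o_p(T^{-1/2})=o_p(T^{-1/2}).
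$$

For $j=0$ the same holds by (A3), since $\int|(\Delta_0^2)'|\le N(\Delta_0)^2$. As $\operatorname{av}s_t^2=O_p(T^{-1})$, the second part of (5) follows from (B4). ∎

## APPENDIX C

## PROOF OF THEOREM 2

For $0\le i,k\le p$, let $\tilde\gamma_{ik}=T^{-1}\sum_{t=p+1}^T\tilde\varepsilon_{t-i}\tilde\varepsilon_{t-k}$, and define $\hat\gamma_{ik}$ in the same way from the true errors. Then

$$
\tilde\varepsilon_{t-i}\tilde\varepsilon_{t-k}-\varepsilon_{t-i}\varepsilon_{t-k}=-D_{t-i}\varepsilon_{t-k}-D_{t-k}\varepsilon_{t-i}+D_{t-i}D_{t-k}.
$$

By (5) and the Cauchy–Schwarz inequality, the last product contributes $o_p(T^{-1/2})$ to $\tilde\gamma_{ik}-\hat\gamma_{ik}$. In the other two sums, we shift the index and extend the range to $1,\dots,T$. This adds $p$ terms to each sum, and each added term is $o_p(1)$ by (5). Hence (6) gives

$$
\tilde\gamma_{ik}=\hat\gamma_{ik}-\operatorname{av}(\chi_{i-k}+\chi_{k-i})(X_t)\,\varepsilon_t+o_p(T^{-1/2}). \tag{C1}
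$$

By (C1) and Lemma 1(a), $\tilde\Gamma=(\tilde\gamma_{ik})_{i,k=1}^p$ converges to $\Gamma_p$ in probability. Since $\eta_t=-\sum_{k=0}^p\phi_k^*\varepsilon_{t-k}$, (C1) also gives, for $i=1,\dots,p$,

$$
\tilde S_i:=-\sum_{k=0}^p\phi_k^*\tilde\gamma_{ik}=\operatorname{av}U_{t,i}+o_p(T^{-1/2}). \tag{C2}
$$

The sequence $U_t$ is centered, strictly stationary and geometrically mixing. It has finite $r$th moments, because $2r\le4+\delta$ and the $\psi_i$ are bounded. Ibragimov's theorem and the Cramér–Wold device give

$$
\sqrt T\operatorname{av}U_t\xrightarrow{d}N(0,\Sigma),\qquad\Sigma=\sum_{l\in\mathbb Z}\mathbb E[U_0U_l^\top].
$$

The vectors $(\eta_t\varepsilon_{t-i})_{i=1}^p$ are martingale differences, so their own contribution to $\Sigma$ is $W$. By stationarity, the remaining terms are those in (7). Thus $\Sigma=W+\Omega$.

With probability tending to one, $\tilde\Gamma$ is positive definite. The quadratic criterion in (4) then has the unique unconstrained minimizer

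$$
\phi^*+\tilde\Gamma^{-1}\tilde S=\phi^*+O_p(T^{-1/2}).
$$

Because $\phi^*$ is an interior point of $\Phi$, this minimizer lies in $\Phi$ with probability tending to one, and it then equals $\tilde\phi$. Slutsky's lemma and (C2) complete the proof. ∎

### Identification of $\Omega$

This last part only matches notation and is not used in the proofs above.

VW define $\Omega$ in their (C15) through functions $h_i(u,x)$ that satisfy their score expansion (C13). These are built from functions that are not given in closed form. The score of VW is $2T\tilde S$, so our (C2) establishes their (C13) with

$$
h_i(u,x)=2\psi_i(x).
$$

Substituting this into their (C15) gives exactly (7). Any other admissible choice of the $h_i$ yields the same matrix, since $4(W+\Omega)$ is the covariance of the limit law of one and the same normalized score.
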